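# MINIMAL SETS OF GENERALIZED CONVEX VECTOR OPTIMIZATION PROBLEMS: REALIZATION IN THREE VARIABLES AND SHARP HÖLDER THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal set of a continuous convex vector problem on a compact convex subset of $\mathbb R^n$ contains no $(n+1)$-cell. We ask what remains of this bound under the generalized convexity notions used to prove connectedness of efficient sets. Firstly, we construct Hölder maps with connected fibres from compact subsets of $\mathbb R^n$, $n\ge3$, onto cubes of higher dimension. Secondly, we show that the minimal set of every compact convex subset of $\mathbb R^m$ is the minimal set of an arcwise connected cone-convex problem in three variables, and that two variables do not suffice when $m\ge4$. Finally, for $n\ge3$ and $m\ge n+2$, we find the supremum of the Hölder exponents with which all these sets can be realized in $n$ variables. It is $(n-1)/(m-1)$ for arcwise connected cone-convex objectives, and $(n-1)/(m-2)$ for naturally quasiarcwise connected and naturally quasiconnected ones. We do not decide whether these suprema are attained.

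**Keywords.** Generalized convexity; Hölder continuity; Minimal sets; Monotone maps; Vector optimization problems.

**2020 Mathematics Subject Classification.** 90C29, 26B25, 54F45.

## 1. INTRODUCTION

Convexity controls both the connectedness and the size of the set of optimal trade-offs of a vector optimization problem. Connectedness has been studied extensively. Peleg [2] and Luc [3] obtained contractibility results for efficient point sets, Ginchev [4] proved arcwise connectedness for a class of nonconvex sets, and Hieu [5] recently treated unbounded convex polynomial problems.

One way to weaken convexity is to replace line segments in the decision space by arcs or by connected sets. Building on Avriel and Zang [6] and Tanaka [7], Anh et al. [1, 8] worked with six classes of cone-convex maps, recalled in Definition 2.1. In [1], they studied the connectedness of approximate efficient and minimal sets in these classes. Such conclusions look the same as in the convex case, and they do not show how large the classes are.

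We therefore ask: *which minimal sets can these classes produce from a given number of variables?* Call the minimal set of a compact convex subset of $\mathbb R^m$ a *convex front*. On compact feasible sets, continuous maps of all six classes produce only convex fronts (Lemma 2.1). A convex problem needs $m-1$ variables to produce all of them. We show that three variables suffice for each of the four classes defined by arcs or connected sets, whatever $m$ is.

The price is a loss of regularity, and this loss separates the classes. For $n\ge3$ and $m\ge n+2$, the table gives the supremum of those $\alpha$ for which every convex front in $\mathbb R^m$ is the minimal set of an $\alpha$-Hölder map on $[0,1]^n$ of the stated class.

| Class of objectives | Threshold |
|---|---|
| no convexity assumption | $n/(m-1)$ |
| naturally quasiconnected, connected, or naturally quasiarcwise connected convex | $(n-1)/(m-2)$ |
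| arcwise connected convex | $(n-1)/(m-1)$ |
| naturally quasisegmented or segmented convex | impossible, even for continuous maps |

The first row follows from Lemma 2.2, a Hausdorff dimension count, and the Hölder maps between cubes of Badger and Palmer [13, Corollary 1.2]; see also Shchepin [14]. Their work solves Arnold's problem on space-filling surfaces and imposes no condition on fibres. The other rows are Theorem 4.3.

That maps with connected fibres can raise dimension is classical. Hurewicz [9] constructed such maps on compact subsets of $\mathbb R^3$, Keldysh [10] on cubes, and Wilson [11] on the Menger curve. Dranishnikov [12] constructed maps with strong lifting properties. These results are qualitative, and to our knowledge the sharp exponents for connected fibres and for path lifting with two prescribed ends have not been determined before. We obtain them by iterating a local form of the thick graph embeddings of Kolmogorov and Barzdin [15, 16].

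Section 2 contains the preliminaries, Section 3 the constructions, and Section 4 the results on minimal sets.

## 2. PRELIMINARIES

Let $\mathscr C\subset\mathbb R^m$ be a pointed, closed, convex cone with nonempty interior, and fix $e\in\operatorname{int}\mathscr C$. We write $y\le y'$ if $y'-y\in\mathscr C$, and $\operatorname{Min}S$ for the set of minimal points of $S\subset\mathbb R^m$. Note that $\operatorname{Min}S=\operatorname{Min}(S+\mathscr C)$. For $f:\mathscr X\to\mathbb R^m$, the *minimal set* of the problem

$$\text{(VOP)}\qquad\min f(x)\quad\text{subject to}\quad x\in\mathscr X$$

is $\operatorname{Min}(f,\mathscr X):=\operatorname{Min}f(\mathscr X)$. It is contained in all the $\varepsilon$-minimal sets of [1].

We put $I=[0,1]$, and denote the maximum norm by $|\cdot|$ and the Euclidean norm by $\|\cdot\|$. As in [1], an *arc* is any continuous path. Hölder exponents lie in $(0,1]$, and $\dim$ is the small inductive dimension. We use the inequality $\dim\le\dim_H$, where $\dim_H$ is the Hausdorff dimension [17, Chapter VII].

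**Definition 2.1.** [1, Definitions 2.2 and 2.3] For $x_1,x_2\in\mathscr X$, put $y(s)=(1-s)f(x_1)+sf(x_2)$. The map $f$ is

(a) *arcwise connected $\mathscr C$-convex* if any $x_1,x_2$ are joined by an arc $A:I\to\mathscr X$ with $f(A(t))\le y(t)$ for all $t$;

(b) *naturally quasiarcwise connected $\mathscr C$-convex* if any $x_1,x_2$ are joined by an arc $A$ in $\mathscr X$ such that, for each $t$, $f(A(t))\le y(s)$ for some $s\in I$;

(c) *naturally quasiconnected $\mathscr C$-convex* if any $x_1,x_2$ lie in a connected set $\mathscr K\subset\mathscr X$ such that each $x\in\mathscr K$ satisfies $f(x)\le y(s)$ for some $s\in I$;

(d) *connected $\mathscr C$-convex* if any $x_1,x_2$ lie in a connected set $\mathscr K\subset\mathscr X$ for which $\bigcup_{s\in I}\{x\in\mathscr K:f(x)\le y(s)\}$ is connected.

If $\mathscr X$ is convex and $A(t)=(1-t)x_1+tx_2$ can be used in (a) or (b), then $f$ is called *segmented* or *naturally quasisegmented $\mathscr C$-convex*, respectively.

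Clearly (a)$\Rightarrow$(b)$\Rightarrow$(c). Also (c)$\Leftrightarrow$(d), since the union in (d) can serve as the set $\mathscr K$ in (c).

**Definition 2.2.** A *convex front* is a set $\operatorname{Min}K$, where $K\subset\mathbb R^m$ is nonempty, compact and convex. A *flat front* is an $(m-1)$-simplex in the kernel of a linear functional that is positive on $\mathscr C\setminus\{0\}$.

Such a functional exists because $\mathscr C$ is closed and pointed. No two distinct points of a flat front are comparable, so it is a convex front.

The first part of the next lemma extends an observation that, for segments, goes back to Tanaka [7].

**Lemma 2.1.** *Let $\mathscr X\subset\mathbb R^n$ be nonempty and compact, and let $f$ be continuous and naturally quasiconnected $\mathscr C$-convex. Then,*

(a) *$\operatorname{Min}(f,\mathscr X)$ is a convex front;*

(b) *$f^{-1}(D)$ is connected for every compact connected set $D\subset\operatorname{Min}(f,\mathscr X)$.*

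*Proof.* (a) Take $x_1,x_2$, a set $\mathscr K$ as in Definition 2.1 (c), and $s_0\in I$. For $x\in\mathscr K$, the set $J(x)=\{s\in I:f(x)\le y(s)\}$ is a nonempty interval. The points for which $J(x)$ meets $[0,s_0]$, and those for which it meets $[s_0,1]$, form two nonempty closed subsets covering $\mathscr K$. They have a common point $x$, and then $s_0\in J(x)$. Hence $f(\mathscr X)+\mathscr C$ is convex, and $\operatorname{Min}f(\mathscr X)=\operatorname{Min}\operatorname{conv}f(\mathscr X)$.

(b) If $f(x_1)=f(x_2)=y$ is minimal, then $f\le y$ on $\mathscr K$, so $f=y$ there. Thus $f:f^{-1}(D)\to D$ is a closed surjection with connected fibres onto a connected set. Its domain is therefore connected. □

**Lemma 2.2.** *Every convex front in $\mathbb R^m$ equals $\operatorname{Min}(g,I^{m-1})$ for some Lipschitz, segmented $\mathscr C$-convex map $g$.*

*Proof.* Let the front be $\operatorname{Min}K$, and write $\mathbb R^m=W\oplus\mathbb Re$. The Gerstewitz function $\varphi(y)=\min\{t:y\le te\}$ is finite and sublinear [19, Section 2.3]. Hence
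$$\kappa(w)=\min_{y\in K}\varphi(y-w)=\min\{t:w+te\in K+\mathscr C\}$$
is convex and Lipschitz on $W$. The map $g(w)=w+\kappa(w)e$ is Lipschitz and segmented $\mathscr C$-convex, with values in $K+\mathscr C$.

Choose affine coordinates on $W$ in which $I^{m-1}$ contains the projection of $K$. If $w+te\in K$, then $g(w)\le w+te$. So $g(I^{m-1})+\mathscr C=K+\mathscr C$. □

## 3. HÖLDER MAPS WITH CONNECTED FIBRES

Graphs are finite, simple and without isolated vertices, and are regarded as one-dimensional complexes. A *$\delta$-cell* is a set $\delta(v+[0,1)^n)$ with $v\in\mathbb Z^n$. Distances in this section refer to the maximum norm.

The first lemma is a local version of the Kolmogorov–Barzdin theorem [15]. Its proof combines their greedy routing with intermediate points as in [20], and with a second general position step as in [16].

**Lemma 3.1.** *For integers $n,\Delta\ge3$, there is an integer $B=B(n,\Delta)\ge2$ with the following property. Let $H$ be a graph with degrees at most $\Delta$, let $F:H\to\mathbb R^n$ be continuous, let $\delta>0$, and let $L\ge1$ be an integer. Assume that*

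(i) *the image of each edge has diameter at most $\delta$;*

(ii) *at most $L^{n-1}$ vertices are mapped into any $\delta$-cell.*

*Then, with $\delta'=\delta/(BL)$, there is a continuous map $P:H\to\mathbb R^n$ such that*

(a) *$|P-F|\le6\delta$;*

(b) *if $|P(u)-P(u')|\le50\delta'$, then $u$ and $u'$ lie on edges with a common vertex;*

(c) *$H$ has a subdivision in which every edge is cut into at least $L$ pieces, the $P$-image of each piece has diameter at most $\delta'$, and $P$ maps at most $B$ vertices into any $\delta'$-cell.*

*Proof.* We may take $\delta=1$.

**Step 1.** *Routing along a lattice.*

For a vertex $a$, let $z(a)\in\mathbb Z^n$ be the coordinatewise integer part of $F(a)$. Adjacent vertices satisfy $|z(a)-z(b)|\le1$. By (ii), we can choose pairwise distinct points
$$s(a)\in z(a)+\{0,1/L,\dots,(L-1)/L\}^{n-1}\times\{0\}.$$
Put $E=2n\,17^n\Delta$ and $\Lambda=(EL)^{-1}\mathbb Z^n$. For each edge $ab$, with its ends ordered arbitrarily, we shall choose a point
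$$u\in\Lambda\cap\big(z(a)+(0,\dots,0,2)+[0,1)^n\big).$$
The *route* of the edge consists of two halves, from $s(a)$ to $u$ and from $s(b)$ to $u$. Each half first changes the $n$th coordinate, along its *vertical leg*. It then changes the coordinates $i=1,\dots,n-1$ in turn, along its *$i$th legs*. The route stays within distance 3 of $z(a)$, and hence within distance 4 of $z(b)$.

We choose the points $u$ one at a time so that, for each $i$, the $i$th legs of different edges are disjoint. The $i$th legs of two halves $(s,u)$ and $(s',u')$ can meet only if three conditions hold:

- the $z$-values of their starting vertices differ by at most 8;
- $s_l=s'_l$ for $i<l<n$;
- $u_l=u'_l$ for $l<i$ and for $l=n$.

For given $s$ and $i$, at most $17^n\Delta L^i$ earlier halves satisfy the first two conditions. By the third, each of them excludes at most a fraction $(EL)^{-i}$ of the choices of $u$. The total excluded fraction is at most $2(n-1)17^n\Delta/E<1$, so a choice is possible.

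A point of $\Lambda$ now lies on at most two $i$th legs for each $i$, and on at most $9\Delta$ vertical legs. Subdivide $H$ into a graph $H_1$ whose edges correspond to the lattice steps of the routes. At most $D=2n+9\Delta$ vertices of $H_1$ occupy any lattice point. Each edge of $H$ has at least $2EL$ steps, because of the vertical leg from $s(a)$.

**Step 2.** *Separating the routes.*

In this step, we take the spacing of $\Lambda$ as the unit of length. Number the vertices at each lattice point by distinct integers in $\{1,\dots,D\}$. Colour a vertex by its number and its position modulo 3.

For each colour $c$, choose a vector $\eta_c$ with $|\eta_c|<1/4$. We require that any four lattice points, shifted by the vectors of four distinct colours, be affinely independent. Since $n\ge3$, almost every choice works. Shift each vertex by its vector, and let $P$ be affine on the edges of $H_1$. This gives (a), since on an edge $ab$ of $H$ the map $F$ stays within $2\delta$ of $z(a)$.

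Suppose that two disjoint edges of $H_1$ have images at distance less than $1/2$. Their lattice segments then meet, so their four ends have distinct colours. Their images are therefore disjoint. Up to translation, only finitely many such configurations exist. Hence the images of any two disjoint edges of $H_1$ are at distance at least some $c_0=c_0(n,\Delta)>0$.

Fix an integer $B_1>50/c_0$, and put $B=B_1E$. Then $\delta'$ equals $1/B_1$ lattice units, and (b) follows.

For (c), cut each edge of $H_1$ into $2B_1$ equal pieces. The edges of $H_1$ whose images meet a given $\delta'$-cell intersect pairwise, so there are at most $\Delta$ of them. They carry at most $\Delta(2B_1+1)\le B$ vertices. □

**Lemma 3.2.** *Let $Z$ be compact, and let $p:Z\to\mathbb R^n$ and $\chi:Z\to I^k$ be continuous. Let $\delta_1>0$ and $\delta_{j+1}=\delta_j/R$, where $1<R^\alpha\le N$. Assume that, for all $j\ge1$,*
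$$|p(z)-p(z')|\le\delta_j\ \Longrightarrow\ |\chi(z)-\chi(z')|\le10N^{-j}.\tag{3.1}$$
*Then $\chi=h\circ p$ for an $\alpha$-Hölder map $h:p(Z)\to I^k$.*

*Proof.* By (3.1), $\chi$ is constant on the fibres of $p$. If $\delta_{j+1}<|p(z)-p(z')|\le\delta_j$, then
$$|\chi(z)-\chi(z')|\le10R^{-j\alpha}\le10\delta_1^{-\alpha}|p(z)-p(z')|^\alpha.$$
Distances greater than $\delta_1$ are covered by the boundedness of $\chi$. □

**Theorem 3.1.** *Let $3\le n<k$ and $0<\alpha<(n-1)/(k-1)$. There are a compact set $M\subset\mathbb R^n$ and an $\alpha$-Hölder surjection $h:M\to I^k$ such that $h^{-1}(T)$ is arcwise connected whenever $T\subset I^k$ is a closed segment or a point.*

*Proof.* Put $B=B(n,2k)$ and $L=\lceil(14kBN^{k-1})^{1/(n-1)}\rceil$. Fix an integer $N\ge2$ so large that $(BL)^\alpha\le N$. Note that $L\ge N$, and put $r_j=N^{-j}$.

**Step 1.** *An abstract model.*

Divide $I^k$ into closed cubes of side $r_j$. Let $\Gamma_j$ have these cubes as vertices, two of them being adjacent if they share a $(k-1)$-face. We call this face the *wall* of the edge. We draw $\Gamma_j$ in $I^k$, with vertices at the centres and straight edges. Here $\Gamma_0$ is a single point.

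Let $b_j:\Gamma_{j+1}\to\Gamma_j$ send each cube to its parent and be affine on edges. Consider the compact space
$$Z=\{(z_j)_{j\ge0}:z_j\in\Gamma_j,\ b_j(z_{j+1})=z_j\}.$$
Associate with $z_j$ its cube if it is a vertex, and the wall of its edge otherwise. These sets decrease to a point $\chi(z)$, and $|\chi(z)-z_j|\le r_j$. So $\chi:Z\to I^k$ is a continuous surjection.

Call $z$ a *vertex point* if all the $z_j$ are vertices. Otherwise, there is a first $l$ such that $z_l$ is interior to an edge, and then so are all later $z_j$. Moving along these edges simultaneously gives an arc in $Z$ through $z$, which we call a *strand of level $l$*. It joins two vertex points, and $\chi$ and the coordinates of index less than $l$ are constant on it.

Conversely, let $y$ lie in the wall between two children of one cube. Choosing nested walls that contain $y$ gives a strand with value $y$ whose ends lie over these two children.

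**Step 2.** *The set $\chi^{-1}(T)$ is arcwise connected.*

It suffices to join two vertex points $z,z'\in\chi^{-1}(T)$. Suppose that $z_j=z'_j=Q$, as is the case for $j=0$.

The set $T\cap Q$ is connected, and the children of $Q$ containing a given point are linked through walls containing that point. So there is a chain of children from $z_{j+1}$ to $z'_{j+1}$ whose consecutive walls meet $T$. For each of these walls, choose a strand of level $j+1$ with value in $T$.

Divide the parameter interval into alternating gaps and strand intervals, beginning and ending with a gap. Run through the chosen strands on the strand intervals. The two ends of each gap are assigned vertex points of $\chi^{-1}(T)$ with the same coordinate of index $j+1$. Repeat the procedure in every gap.

After the strands of level $j$ have been placed, define $A_j:I\to\Gamma_j$ as the $j$th coordinate on all strands placed so far, and as the common cube on each gap. Each $A_j$ is continuous, and $b_j\circ A_{j+1}=A_j$. Thus $A=(A_j)$ is an arc from $z$ to $z'$. The cube or wall associated with $A_j(t)$ meets $T$ for every $j$, so $\chi(A(t))\in T$.

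**Step 3.** *Placing the graphs in $\mathbb R^n$.*

We construct maps $P_j:\Gamma_j\to\mathbb R^n$ and subdivisions $\Gamma'_j$ that satisfy (b) and (c) of Lemma 3.1 with $\delta'=\delta_j$. For $j=1$, apply that lemma to a constant map, with $\max\{L,N^k\}$ in place of $L$. This also defines $\delta_1$.

Suppose that $P_j$ is given. The $N^k$ children of a cube are too many to be put in one cell, so we spread them out in $N$ layers. For each vertex $Q$ of $\Gamma_j$, choose an edge at $Q$. Let $w_0(Q)=Q,w_1(Q),\dots,w_{N-1}(Q)$ be the first $N$ vertices of $\Gamma'_j$ along it. Since $L\ge N$, they do not reach its other end. Define $\sigma_j:\Gamma_{j+1}\to\Gamma_j$ as follows.

- A child of $Q$ in the $i$th layer in the first coordinate direction, $0\le i<N$, goes to $w_i(Q)$.
- An edge between two children of $Q$ goes to the corresponding vertex $w_i(Q)$ or piece $w_i(Q)w_{i+1}(Q)$.
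- An edge between children of different cubes $Q,Q'$ goes to the walk from $w_i(Q)$ back to $Q$, along the edge $QQ'$, and out to $w_{i'}(Q')$.

In the last case, we traverse $QQ'$ affinely and give the two outer parts very short time intervals. By the uniform continuity of $P_j$, we can thereby ensure the first of the estimates
$$|P_j\sigma_j-P_jb_j|\le N\delta_j,\qquad|\sigma_j(u)-u|\le2r_j\quad(u\in\Gamma_{j+1}).\tag{3.2}$$
The second holds because $\sigma_j(u)$ lies on an edge at the parent of an end of the edge containing $u$.

Let $H$ be $\Gamma_{j+1}$ subdivided at the successive vertices of these walks. Then $\sigma_j$ maps each edge of $H$ into one piece of $\Gamma'_j$.

Fix a vertex $w$ of $\Gamma'_j$. At most $2N^{k-1}$ children are sent to $w$. A walk through $w$ comes from an edge that leaves one of at most two cubes, namely $w$ itself or the ends of the edge containing $w$. There are at most $4kN^{k-1}$ such walks, and each visits $w$ at most three times. So at most $14kN^{k-1}$ vertices of $H$ are sent to $w$.

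Consequently, $F=P_j\sigma_j$ maps at most $14kBN^{k-1}\le L^{n-1}$ vertices of $H$ into any $\delta_j$-cell. Lemma 3.1 gives $P_{j+1}$ with $\delta_{j+1}=\delta_j/(BL)$ and
$$|P_{j+1}-P_j\sigma_j|\le6\delta_j.\tag{3.3}$$
Properties (b) and (c) for $H$ imply the same properties for $\Gamma_{j+1}$.

**Step 4.** *Passing to the limit.*

By (3.2) and (3.3), $P_j(z_j)$ converges uniformly on $Z$ to a continuous map $p(z)$. Let $|p(z)-p(z')|\le\delta_j$. For $i>j$, put $w=\sigma_j\cdots\sigma_{i-1}(z_i)$, and define $w'$ likewise. Summing the estimates gives
$$|P_j(w)-P_i(z_i)|\le12\delta_j,\qquad|w-z_i|\le4r_j,$$
and the same holds for $w'$.

For large $i$, we thus have $|P_j(w)-P_j(w')|\le26\delta_j$. Property (b) yields $|w-w'|\le2r_j$, and hence $|z_i-z'_i|\le10r_j$. Letting $i\to\infty$ proves (3.1). Lemma 3.2 provides $h$ on $M=p(Z)$, and $h^{-1}(T)=p(\chi^{-1}(T))$ is arcwise connected. □

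In Theorem 3.1, a lifted path must pause in $I^k$ while it runs through a strand. The next theorem removes the pauses at a lower exponent. The idea of passing to a one-dimensional skeleton through a multivalued map with a lifting property comes from Dranishnikov [12].

We say that a map $\pi:Z'\to Z$ *lifts arcs* if, for every arc $\beta$ in $Z$ and any points over $\beta(0)$ and $\beta(1)$, there is an arc $\beta'$ joining these points with $\pi\circ\beta'=\beta$.

**Theorem 3.2.** *Let $3\le n<k$ and $0<\alpha<(n-1)/k$. There are a compact set $M\subset\mathbb R^n$ and an $\alpha$-Hölder surjection $h:M\to I^k$ that lifts arcs.*

*Proof.* Put $B=B(n,3^{n+k})$ and $L=\lceil(7N)^{k/(n-1)}\rceil$. Fix $N\ge2$ so large that $(BL)^\alpha\le N$, and put $r_j=N^{-j}$ and $\delta_j=(BL)^{-j}$.

We construct compact, arcwise connected metric spaces $Z_j$, continuous surjections $\chi_j:Z_j\to I^k$, and continuous maps $p_j:Z_j\to\mathbb R^n$ such that
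$$|p_j(z)-p_j(z')|\le50\delta_j\ \Longrightarrow\ |\chi_j(z)-\chi_j(z')|\le4r_j.\tag{3.4}$$
We start with $Z_0=I^k$, $\chi_0=\mathrm{id}$ and $p_0=0$.

**Step 1.** *The inductive construction.*

For $a=(v,q)\in\delta_j\mathbb Z^n\times r_{j+1}\mathbb Z^k$ and $z\in Z_j$, put
$$d_a(z)=\max\Big\{\frac{|p_j(z)-v|}{\delta_j},\frac{|\chi_j(z)-q|}{r_{j+1}}\Big\},\qquad\lambda_a=\min\{1,\max\{0,2-2d_a\}\}.$$
For each $z$, some $\lambda_a(z)$ equals 1. Let $H$ have as vertices the finitely many $a$ with $\lambda_a\not\equiv0$. Join distinct vertices $a,a'$ if $\lambda_a\lambda_{a'}\not\equiv0$.

Adjacent vertices satisfy $|v-v'|\le\delta_j$ and $|q-q'|\le r_{j+1}$, so the degrees are less than $3^{n+k}$. Since $Z_j$ is connected and $\chi_j$ is onto, $H$ has no isolated vertices.

By (3.4), the points $q$ occurring with a given $v$ form a set of diameter at most $4r_j+2r_{j+1}$. Their number is at most $(4N+3)^k\le L^{n-1}$. Apply Lemma 3.1, with $\delta=\delta_j$, to the map $F$ that is affine on edges and sends $(v,q)$ to $v$. We obtain $P:H\to\mathbb R^n$.

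For a point $u=(1-t)a+ta'$ of an edge, define
$$\psi(z,u)=(1-t)\lambda_a(z)+t\lambda_{a'}(z)-\tfrac14t(1-t).$$
Put
$$Z_{j+1}=\{(z,u)\in Z_j\times H:\psi(z,u)\ge\tfrac12\}.$$
Let $\pi_j:Z_{j+1}\to Z_j$ be the projection, which is onto. Set $\chi_{j+1}=\chi_j\pi_j$ and $p_{j+1}(z,u)=P(u)$.

If $(z,u)\in Z_{j+1}$ and $u$ lies on the edge $aa'$, then $\lambda_a(z)>0$ or $\lambda_{a'}(z)>0$. Hence both $d_a(z)$ and $d_{a'}(z)$ are at most 2. Together with Lemma 3.1 (b), this proves (3.4) for $j+1$. Together with Lemma 3.1 (a), it gives
$$|p_{j+1}-p_j\pi_j|\le8\delta_j.\tag{3.5}$$

**Step 2.** *The map $\pi_j$ lifts arcs; in particular, $Z_{j+1}$ is arcwise connected.*

Fix $z$ and a vertex $a^*$ with $\lambda_{a^*}(z)=1$. Any other vertex $a$ with $\lambda_a(z)\ge1/2$ is adjacent to $a^*$, and
$$\psi(z,(1-t)a+ta^*)\ge\tfrac12+\tfrac t4.\tag{3.6}$$
We draw two consequences.

First, the open set $O_z=\{u:\psi(z,u)>1/2\}$ is arcwise connected. Indeed, $\psi(z,\cdot)$ is convex on each edge, so every point of $O_z$ is joined within $O_z$ to a vertex. By (3.6), that vertex is joined within $O_z$ to $a^*$.

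Second, if $\psi(z,u)\ge1/2$, there is an arc $c$ with $c(0)=u$ and $\psi(z,c(s))\ge1/2+s^2/4$ for small $s\ge0$. If $\psi(z,u)>1/2$, take $c$ constant. Otherwise, use (3.6) if $u$ is a vertex. If $u$ is interior to an edge, then $\psi$ is quadratic there with leading coefficient $1/4$, and we move in a direction of nonnegative derivative.

Now let $\beta$ be an arc in $Z_j$, with prescribed points over its ends. Take $c$ for the point over $\beta(0)$, and put $\omega(t)=\max_a|\lambda_a(\beta(t))-\lambda_a(\beta(0))|$. For small $t$, define
$$u(t)=c\big(2\sqrt{\omega(t)+t}\big).$$
Then $\psi(\beta(t),u(t))\ge1/2+t$. Proceed in the same way near $t=1$. It remains to define $u$ on an interval $[t_0,t_1]$, with given end values in $O_{\beta(t_0)}$ and $O_{\beta(t_1)}$.

By compactness, there are a partition $t_0=\tau_0<\dots<\tau_l=t_1$ and points $u_i$ such that $u_i\in O_{\beta(t)}$ for all $t\in[\tau_{i-1},\tau_i]$. We may take $u_1$ and $u_l$ to be the given end values. Join $u_i$ to $u_{i+1}$ by an arc in $O_{\beta(\tau_i)}$. This arc lies in $O_{\beta(t)}$ for all $t$ near $\tau_i$, so we can traverse it in a short time interval around $\tau_i$. Keeping $u$ constant between these intervals completes the lift $(\beta,u)$.

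**Step 3.** *Passing to the limit.*

Let $Z$ be the inverse limit of $(Z_j,\pi_j)$, and let $\chi:Z\to Z_0=I^k$ be the projection. It is onto, and successive applications of Step 2 show that it lifts arcs.

By (3.5), $p(z)=\lim p_j(z_j)$ is continuous and $|p(z)-p_j(z_j)|\le16\delta_j$. Hence (3.4) implies (3.1). Lemma 3.2 gives $h$ on $M=p(Z)$. Composing lifts in $Z$ with $p$ shows that $h$ lifts arcs. □

## 4. MINIMAL SETS OF GENERALIZED CONVEX VECTOR OPTIMIZATION PROBLEMS

We begin with the obstructions. Part (a) below is closely related to Cellina's approximate selections [21] and to Moore's work on decompositions of the sphere [22]. The argument for (b) is in the spirit of the topological Hausdorff dimension [23].

**Theorem 4.1.** *Assume that*

(i) *$\mathscr X\subset\mathbb R^n$ is nonempty, compact and connected;*

(ii) *$f:\mathscr X\to\mathbb R^m$ is continuous and naturally quasiconnected $\mathscr C$-convex.*

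*Then, $\mathscr F=\operatorname{Min}(f,\mathscr X)$ has the following properties.*

(a) *If $n\le2$, or if $\mathscr X$ is convex and $f$ is naturally quasisegmented $\mathscr C$-convex, then $\mathscr F$ contains no homeomorphic copy of $I^{n+1}$.*

(b) *If $f$ is $\alpha$-Hölder, then $\dim\mathscr F\le1+(n-1)/\alpha$.*

(c) *If $f$ is $\alpha$-Hölder and arcwise connected $\mathscr C$-convex, and $\mathscr F$ contains a $k$-simplex with $k>n$, then $k\le(n-1)/\alpha$.*

*Proof.* (a) Suppose that $\mathscr F$ contains a copy of $I^{n+1}$.

First let $f$ be naturally quasisegmented, which is automatic if $n=1$. The fibres over $\mathscr F$ are then convex. Let $D\subset\mathscr F$ be a topological $n$-sphere, and let $\eta>0$. For $y\in D$, choose a convex neighbourhood $W_y$ of $f^{-1}(y)$ in $\mathscr X$ on which $\|f-y\|<\eta$. Then choose an open neighbourhood $V_y$ of $y$ in $D$ with $f^{-1}(V_y)\subset W_y$.

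Take a finite partition of unity $(\theta_i)$ on $D$, so fine that the supports containing any given point lie in a single $V_y$. Choose $x_i$ with $f(x_i)\in\operatorname{supp}\theta_i$. The continuous map $s=\sum\theta_ix_i:D\to\mathscr X$ satisfies $\|f(s(y'))-y'\|<2\eta$. By the Borsuk–Ulam theorem, $s$ identifies two antipodal points of $D$. These points are less than $4\eta$ apart, which is impossible for small $\eta$.

Now let $n=2$. Then $\mathscr F$ contains a copy of the complete graph $K_5$. Choose a preimage of each vertex. By Lemma 2.1 (b), the preimages of the edges are compact connected sets. Their small open neighbourhoods in $\mathbb R^2$ are arcwise connected, and are disjoint for disjoint edges. Joining the chosen points inside these neighbourhoods gives a continuous map $K_5\to\mathbb R^2$ under which disjoint edges have disjoint images. The van Kampen–Flores theorem [18, Section 5.1] states that no such map exists.

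(b) Let $V$ be a neighbourhood of $y\in\mathscr F$. Choose a finite union $U$ of closed cubes with $f^{-1}(y)\subset\operatorname{int}U$ and $f(U\cap\mathscr X)\subset V$. The set
$$O=\mathscr F\setminus f(\mathscr X\setminus\operatorname{int}U)$$
is open in $\mathscr F$, and $y\in O\subset V$.

The fibre over a boundary point of $O$ in $\mathscr F$ meets both $U$ and the complement of $\operatorname{int}U$. Being connected, it meets $\partial U$. So the boundary of $O$ lies in $f(\partial U\cap\mathscr X)$. This set has Hausdorff dimension at most $(n-1)/\alpha$, and (b) follows from the definition of $\dim$.

(c) Let $T\subset\mathscr F$ be the simplex. If all fibres over $T$ were singletons, then $T$ would embed in $\mathbb R^n$. Hence there are points $x\ne x'$ with $f(x)=f(x')=y\in T$. Let $\Sigma$ be a hyperplane strictly separating them.

Given $y'\in T$, take arcs $A$ and $A'$ as in Definition 2.1 (a), from $x$ and from $x'$ to a preimage of $y'$. The points $(1-t)y+ty'$ are minimal, so
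$$f(A(t))=f(A'(t))=(1-t)y+ty'.$$
For small $t$, the points $A(t)$ and $A'(t)$ lie on opposite sides of $\Sigma$. Their common fibre is connected and therefore meets $\Sigma$. Thus $T$ is the union of the closed sets
$$\{y'\in T:y+(y'-y)/l\in f(\Sigma\cap\mathscr X)\},\qquad l=1,2,\dots.$$
By Baire's theorem, $f(\Sigma\cap\mathscr X)$ contains a nonempty relatively open subset of $T$. Comparing Hausdorff dimensions gives $k\le(n-1)/\alpha$. □

To obtain problems on a cube from the maps of Section 3, we extend them so that all new points are dominated.

**Lemma 4.1.** *Let $M\subset I^n$ be nonempty and compact, and let $G:M\to\mathbb R^m$ be $\alpha$-Hölder. Then $G$ has an $\alpha$-Hölder extension $f:I^n\to\mathbb R^m$ with the following property. Let $x\notin M$, let $x^*$ be a Euclidean nearest point of $M$, and put $d=\|x-x^*\|$ and $x_s=x^*+s(x-x^*)/d$. Then*
$$f(x_s)\le f(x)-(d^\alpha-s^\alpha)e,\qquad0\le s\le d.\tag{4.1}$$

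*Proof.* Extend $G$ coordinatewise to an $\alpha$-Hölder map on $\mathbb R^n$ [24]. Let $\rho$ be a smooth, compactly supported probability density, and put
$$\Phi(x,s)=\int G(x+sw)\rho(w)\,dw.$$
This map is $\alpha$-Hölder on $\mathbb R^n\times[0,\infty)$, and $\Phi(x,0)=G(x)$.

For $s>0$, the first derivatives in $(x,s)$ of the kernel $s^{-n}\rho((\cdot-x)/s)$ have integral zero and size $O(s^{-n-1})$. They are supported within distance $O(s)$ of $x$. Hence $\|\nabla\Phi(x,s)\|=O(s^{\alpha-1})$. Integrating along the segment gives
$$\|\Phi(x,d)-\Phi(x_s,s)\|\le c\,(d^\alpha-s^\alpha),$$
with $c$ independent of $x$ and $s$.

Choose $\mu$ such that $(\mu-1)e+w\in\mathscr C$ whenever $\|w\|\le c$, and define
$$f(x)=\Phi(x,\operatorname{dist}(x,M))+\mu\operatorname{dist}(x,M)^\alpha e,$$
where the distance is Euclidean. Since $\operatorname{dist}(x_s,M)=s$, (4.1) follows. □

**Theorem 4.2.** *Assume that*

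(i) *$3\le n<k$ and $0<\alpha<(n-1)/(k-1)$;*

(ii) *$g:I^k\to\mathbb R^m$ is Lipschitz and segmented $\mathscr C$-convex.*

*Then, there is an $\alpha$-Hölder, naturally quasiarcwise connected $\mathscr C$-convex map $f:I^n\to\mathbb R^m$ with*
$$g(I^k)\subset f(I^n)\subset g(I^k)+\mathscr C.$$
*In particular, $\operatorname{Min}(f,I^n)=\operatorname{Min}(g,I^k)$. If $\alpha<(n-1)/k$, then $f$ can be chosen arcwise connected $\mathscr C$-convex.*

*Proof.* Take $h:M\to I^k$ from Theorem 3.1, or from Theorem 3.2 if $\alpha<(n-1)/k$. After a similarity, $M\subset I^n$. Let $f$ be the extension of $g\circ h$ given by Lemma 4.1, and put $x^*=x$ for $x\in M$. Since $f(x^*)\le f(x)$, the inclusions hold.

Fix $x_1,x_2\in I^n$, and let $y(s)$ be as in Definition 2.1.

**Step 1.** *Natural quasiarcwise connected convexity.*

Go straight from $x_1$ to $x_1^*$. Continue to $x_2^*$ along an arc in $h^{-1}([h(x_1^*),h(x_2^*)])$, and then go straight to $x_2$. By (4.1), $f\le y(0)$ on the first part and $f\le y(1)$ on the last. At each point of the middle part, there is $s\in I$ for which the value of $f$ is
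$$g\big((1-s)h(x_1^*)+sh(x_2^*)\big)\le(1-s)f(x_1^*)+sf(x_2^*)\le y(s).$$

**Step 2.** *Arcwise connected convexity when $h$ lifts arcs.*

Put $d=\|x_1-x_1^*\|$. If $d=0$, set $\tau_1=0$. Otherwise, choose $\tau_1\in(0,1/3)$ so small that
$$-(d^\alpha/\tau_1)e\le f(x_2)-f(x_1).$$
On $[0,\tau_1]$, let $A(t)$ be the point of $[x_1^*,x_1]$ whose distance $s$ from $x_1^*$ satisfies $s^\alpha=d^\alpha(1-t/\tau_1)$. By (4.1),
$$f(A(t))\le f(x_1)-(t/\tau_1)d^\alpha e\le y(t).$$
Define $A$ symmetrically on an interval $[1-\tau_2,1]$.

On $[\tau_1,1-\tau_2]$, let $A$ be a lift, from $x_1^*$ to $x_2^*$, of the affinely parametrized segment from $h(x_1^*)$ to $h(x_2^*)$. On this interval, $f\circ A$ is segmented $\mathscr C$-convex, and $f(A(t))\le y(t)$ holds at both ends. Since $y$ is affine, the inequality holds throughout. □

We can now answer the question of the introduction. If $m\le n+1$, Lemma 2.2 already realizes every convex front by a Lipschitz convex problem on $I^n$. The remaining case is as follows.

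**Theorem 4.3.** *Let $m\ge n+2$, and let $\mathscr C\subset\mathbb R^m$ be any pointed, closed, convex cone with nonempty interior.*

(a) *Let $n\ge3$. If $\alpha<(n-1)/(m-2)$, then every convex front is the minimal set of an $\alpha$-Hölder, naturally quasiarcwise connected $\mathscr C$-convex map on $I^n$. If $\alpha>(n-1)/(m-2)$, then no front of dimension $m-1$ is the minimal set of an $\alpha$-Hölder, naturally quasiconnected $\mathscr C$-convex map on $I^n$.*

(b) *Let $n\ge3$. If $\alpha<(n-1)/(m-1)$, then every convex front is the minimal set of an $\alpha$-Hölder, arcwise connected $\mathscr C$-convex map on $I^n$. If $\alpha>(n-1)/(m-1)$, then no flat front is the minimal set of such a map.*

(c) *No flat front is the minimal set of a continuous, naturally quasisegmented $\mathscr C$-convex map on $I^n$. If $n\le2$, the same holds for naturally quasiconnected $\mathscr C$-convex maps.*

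*Proof.* The existence statements follow from Lemma 2.2 and Theorem 4.2 with $k=m-1$. The nonexistence statements in (a), (b) and (c) follow from parts (b), (c) and (a) of Theorem 4.1, respectively. □

**Example 4.1.** Let $\mathscr C=\mathbb R^5_+$ and $\mathscr F=\{y\in\mathbb R^5_+:y_1+\dots+y_5=1\}$, and consider problems on $I^3$ whose minimal set is $\mathscr F$.

- No continuous convex problem has this minimal set.
- Arcwise connected convex problems have it with every Hölder exponent below $1/2$, and with none above $1/2$.
- Naturally quasiarcwise connected problems have it with every exponent below $2/3$, and with none above $2/3$.
- Without any convexity assumption, the best exponent is $3/4$.

Thus, for $1/2<\alpha<2/3$, Theorem 4.2 gives a naturally quasiarcwise connected objective whose minimal set is not that of any $\alpha$-Hölder, arcwise connected convex objective on $I^3$.

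**Remark 4.1.** Two questions are left open.

The first is whether the critical exponents in Theorem 4.3 are attained. Our constructions lose the constant $B$ at every scale. By the proof of Theorem 4.1 (c), realizing a flat front at the critical exponent of Theorem 4.3 (b) would yield an $(n-1)/(m-1)$-Hölder map from $I^{n-1}$ onto $I^{m-1}$. Such maps were constructed only recently [13, 14].

The second concerns an individual front of dimension $m-1$ that contains no $(m-1)$-simplex. For arcwise connected convex objectives, our results place its threshold between $(n-1)/(m-1)$ and $(n-1)/(m-2)$, but do not determine it.
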